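# Local Mixing in Polynomial Time: Sharp Bounds for Markov Chains on Unions and Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning and inference algorithms run a Markov chain on a target made of $s$ simple pieces. Examples are the satisfying assignments of an $s$-term DNF formula and a mixture of $s$ log-concave distributions. Such a chain may need exponential time to mix, but it is often enough that it mix *locally*, on one of the pieces.

Alman, Nadimpalli, Patel and Servedio (2025) formulated this problem in their work on DNF learning. For a walk on a graph covered by $s$ expanders, they gave quasipolynomial bounds on both the running time and the inverse success probability. We determine the correct bounds. If the pieces have spectral gap $\gamma$, a walk of random length $O(s\gamma^{-1}(\log|V|+1/\varepsilon))$ from any vertex yields, with probability $\Omega(1/s)$, a sample that is $\varepsilon$-close to uniform on some piece. Both terms in the running time are necessary, and so is the probability $1/s$. In particular, a polylogarithmic dependence on $1/\varepsilon$ is impossible.

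For mixtures we prove more: the law of the chain approaches a reweighting of the components at rate $\widetilde O(1/T)$. The weights and shapes of the components are arbitrary. For Langevin diffusion on strongly log-concave components, the time is logarithmic in the dimension and in the distance between the modes.

The analysis bounds the energy of every truncation of the density, and then decomposes that energy over the pieces.

## 1 Introduction

Markov chains are routinely run on multimodal targets for far less than their mixing time. The usual expectation is that the chain settles in some mode and explores it properly, even though it may never see the others.

This is easy to justify when the modes are well separated and the chain starts at a typical point of one of them. In general the modes overlap, differ exponentially in size, and leak into each other on many time scales. The starting point may also be chosen by an adversary.

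All of this happens in distribution-free learning with membership queries. A learner holding one positive example of an unknown DNF formula can walk on its satisfying assignments, which form a union of subcubes. It would like to obtain a uniform sample from one subcube. Alman, Nadimpalli, Patel and Servedio [ANPS25] based their DNF learning algorithms on a general theorem of this kind. Their bound on the length of the walk has an exponent of order $\log s$, and so does their bound on the inverse success probability. This leaves open whether quasipolynomial growth is necessary, and what the right bounds are. We answer both questions.

### 1.1 Problem statement

Write $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Definition 1.1.** Fix probability measures $\pi_1,\dots,\pi_s$. A probability measure $\mu$ is **$(p,\varepsilon)$-locally mixed** if there are an index $j$ and a probability measure $\nu$ with
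$$\mu\ge p\,\nu\qquad\text{and}\qquad d_{TV}(\nu,\pi_j)\le\varepsilon .$$

Equivalently, a sample from $\mu$ has law $\nu$ conditional on some event of probability $p$. The event may use an auxiliary coin.

**Problem 1.2.** Let $G=(V,E)$ be a graph with degrees at most $\Delta$, and let $V=A_1\cup\dots\cup A_s$, where the sets may overlap. Suppose that each induced subgraph $G[A_i]$ has Laplacian gap at least $\lambda$. That is, for all $g:V\to\mathbb R$,
$$\sum_{\{x,y\}\in E(G[A_i])}(g(x)-g(y))^2\ \ge\ \lambda\min_{c\in\mathbb R}\sum_{x\in A_i}(g(x)-c)^2 .$$
Let $\pi_i$ be uniform on $A_i$. Consider the walk that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays put. Starting from an arbitrary vertex, how long must it run to be $(p,\varepsilon)$-locally mixed, and for how large a $p$?

We set $\gamma=\lambda/(2\Delta)$. This is a lower bound on the spectral gap of the walk confined to one piece. The formulation in [ANPS25] uses combinatorial expansion and the lazy simple random walk. Remark 7.1 covers that version.

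### 1.2 Our results

**Theorem 1.3 (Main).** There is an absolute constant $C$ such that the following holds in Problem 1.2, for every starting vertex and every $\varepsilon\in(0,\frac12]$. If
$$T\ \ge\ C\,\frac s\gamma\Big(\log|V|+\frac1\varepsilon\Big),$$
then the walk stopped at a uniformly random time in $\{0,\dots,T-1\}$ is $(\frac1{16s},\varepsilon)$-locally mixed.

The same conclusion holds at the deterministic time $t$, for all but $O\big(\frac s\gamma(\log|V|+\frac{\log 2s}{\varepsilon})\big)$ integers $t\ge0$.

The bound on $T$ and the probability $1/(16s)$ are optimal up to constant factors (Theorem 4.4).

For an $s$-term DNF on $n$ variables, a refinement gives $T=O(sn(\log n+1/\varepsilon))$. At the accuracy $\varepsilon=1/n$ used in [ANPS25], this is $O(sn^2)$ steps with success probability $\Omega(1/s)$. The earlier bounds were $(ns)^{O(\log s)}$ and $(ns)^{-O(\log s)}$.

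When the target is exactly a mixture, we can describe the whole law of the chain.

**Theorem 1.4 (Mixtures, informal).** Run Langevin diffusion, Glauber dynamics or random-walk Metropolis on $\pi=\sum_{i=1}^sw_i\pi_i$, from an initial law $\mu_0\le M\pi$. Stop at a uniformly random time before $T$. The output is $\varepsilon$-close in total variation to some mixture $\sum_ia_i\pi_i$ in either of the following cases.

1. The dynamics on each $\pi_i$ has spectral gap $\gamma$, and $T\gtrsim\dfrac{\log M+s\log(s/\varepsilon)}{\gamma\varepsilon}$.
2. The dynamics on each $\pi_i$ has log-Sobolev constant $\gamma$, and $T\gtrsim\dfrac{s\log\log(2Ms/\varepsilon)}{\gamma\varepsilon}$.

The weights do not appear in these bounds, and we assume no relation between the components. One cannot ask for $a_i=w_i$ at this level of generality. Already for a perturbed mixture of two Gaussians with different variances, sampling from $\pi$ itself takes exponentially many queries [GLR18].

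## 2 Overview of algorithm

We use the chain without modification. The analysis has two ingredients: approximate stationarity, and a decomposition of the Dirichlet form.

### 2.1 Approximate stationarity

Let $P$ be a Markov kernel with stationary law $\pi$, and put
$$\mu_t=\mu_0P^t,\qquad \bar\mu_T=\frac1T\sum_{t=0}^{T-1}\mu_t .$$
However slowly the chain mixes, $\bar\mu_TP-\bar\mu_T=(\mu_T-\mu_0)/T$. So one more step moves $\bar\mu_T$ by at most $1/T$ in total variation. We show that this property, together with a bound on the density, forces local mixing.

#### 2.1.1 Prior work on chains that have not mixed

The closest work is [ANPS25], discussed in Section 3.1. Molla and Pandurangan [MP18] study a different notion of local mixing time, which involves no conditioning.

Another line of work uses entropy dissipation to show that the Fisher information is small at a random time [BCE+22, LMR+24]. Cheng, Wang, Zhang and Zhu [CWZZ23] deduce in this way that the chain mixes conditionally on well-behaved sets of large mass. Measures that move little in one step are called metastable in [JLMV24].

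### 2.2 Decomposing the Dirichlet form

Let $X\sim\pi$ and $Y\sim P(X,\cdot)$. The Dirichlet form is
$$\mathcal E(g)=\tfrac12\,\mathbb E\,(g(X)-g(Y))^2 .$$
For the standard samplers on a mixture, $\mathcal E\ge\sum_iw_i\mathcal E_i$, where $\mathcal E_i$ is the Dirichlet form of the same sampler on $\pi_i$ (Appendix A). A function of small energy is therefore nearly constant on each component of appreciable weight.

#### 2.2.1 Prior work on decomposition

Madras and Randall [MR02] bound spectral gaps by decomposing a chain. Ge, Lee and Risteski [GLR18] decompose the Dirichlet form along the components of a mixture and apply a Poincaré inequality on each component. We use this step.

To obtain global mixing, these theorems also need a projected chain on the components to mix. See [Qin26] for recent decomposition bounds for mixture targets. Koehler, Lee and Vuong [KLV25] instead initialize the chain at samples from the target. We assume neither.

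### 2.3 Main algorithm

> **Algorithm 1.** INPUT: a kernel $P$, an initial law $\mu_0$, a horizon $T$.
>
> 1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and draw $X_0\sim\mu_0$.
> 2. Run the chain for $\tau$ steps and return $X_\tau$.

The output has law $\bar\mu_T$. The algorithm does not need to know the pieces.

## 3 Overview of the proof techniques

Let $h$ be the density of $\bar\mu_T$ with respect to $\pi$. Its total energy $\mathcal E(h)$ can be exponentially large, so we examine one range of its values at a time.

**Step 1:** Bound the energy of truncations (Section 5). The net flow out of any level set of $h$ is at most $1/T$. We deduce that clipping $h$ to an interval $[a,b]$ leaves a function of energy at most $(b-a)/T$. This holds for all intervals at once, so we may choose them after seeing $h$.

**Step 2:** Apply the inequality for each piece to truncations at its median $m_i$ (Section 6). This gives
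$$w_i\,\pi_i(|h-m_i|\ge u)\lesssim\frac1{\gamma Tu}.$$
Integrating in $u$ costs one logarithm, or an iterated logarithm under a log-Sobolev inequality. It gives an $L^1$ bound directly, with no loss of a square root.

**Step 3:** Choose a piece (Section 7). The total mass is $1$, so some piece has $w_jm_j\gtrsim1/s$. On that piece only the lower tail of $h$ matters, and we need it at a single value of $u$. This is why $\log|V|$ and $1/\varepsilon$ are added in Theorem 1.3.

**Step 4:** Construct matching examples (Appendix B). The factor $s$ arises when all pieces share the edges that make them expand. The term $1/\varepsilon$ arises when a small part of a piece drains into much larger pieces.

### 3.1 Comparison to previous bounds and proofs

For $\theta$-expanders, [ANPS25, Theorem 5] states the bound
$$\big(s\Delta\log|V|\log(1/\varepsilon)/\theta\big)^{O(\log s)}$$
for both the time and the inverse probability. The proof merges pieces over $O(\log s)$ rounds, and loses a polynomial factor in each round. Our proof does no merging.

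That statement is labelled informal. Theorem 4.4(c) shows that its dependence on $\varepsilon$ cannot hold for all $\varepsilon$. This does not affect its use for DNF at $\varepsilon=1/n$, where Remark 7.1 gives a stronger conclusion.

The entropy method of [BCE+22, CWZZ23, LMR+24], combined with the decomposition above, gives the conclusion of Theorem 1.4 in time $O(\mathrm{KL}(\mu_0\|\pi)/(\gamma\varepsilon^2))$. The same computation can be applied to covers, where it gives a polynomial but suboptimal bound. For mixtures it does not depend on $s$, so it remains preferable when there are very many components. Our bounds improve $\varepsilon^{-2}$ to $\varepsilon^{-1}$, up to logarithms. Under a log-Sobolev inequality they are also logarithmic in the initial divergence, which we measure by $\log M$.

Energy estimates for truncations are classical for elliptic equations with measure data [BG89]. Flows across level sets underlie the average conductance bound of Lovász and Kannan [LK99]. The form of the log-Sobolev inequality used in Lemma 6.1 comes from the theory of capacities [BR03].

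## 4 Theorem statements

We write $\pi(g)=\int g\,d\pi$ and $\mathrm{Ent}_\pi(f)=\pi(f\log f)-\pi(f)\log\pi(f)$. Logarithms are natural unless a base is shown, and $\log_+=\max\{0,\log\}$. A kernel is *lazy* if $P=(I+Q)/2$ for a Markov kernel $Q$. We do not assume reversibility.

**Assumptions 4.1.** The kernel $P$ has stationary law $\pi$, and $\mu_0\le M\pi$. There are probability measures $\pi_i$ and weights $w_i>0$ with
$$w_i\pi_i\le\pi\ \text{ for each } i,\qquad \pi\le\sum_{i=1}^sw_i\pi_i . \tag{1}$$
One of the following holds for all bounded measurable $g$.

- **(PI)** $\gamma w_i\mathrm{Var}_{\pi_i}(g)\le\mathcal E(g)$ for each $i$.
- **(LSI)** $\gamma w_i\mathrm{Ent}_{\pi_i}(g^2)\le\mathcal E(g)$ for each $i$.
- **(ΣPI)** $\gamma\sum_iw_i\mathrm{Var}_{\pi_i}(g)\le\mathcal E(g)$.

Condition (1) includes mixtures and covers by sets, and it implies $w_i\le1$. Clearly (ΣPI) implies (PI). So does (LSI): apply it to $1+\delta g$ and let $\delta\to0$. Define
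$$L(x)=\begin{cases}1+\log(1+\log_+x)&\text{under (LSI)},\\ 1+\log_+x&\text{otherwise.}\end{cases}$$

**Theorem 4.2 (Local mixing).** Under Assumptions 4.1, let $\varepsilon\in(0,\frac12]$ and
$$T_*=\frac s\gamma\Big(80L(2Ms)+\frac8\varepsilon\Big).$$
The following measures are $(\frac1{16s},\varepsilon)$-locally mixed.

1. $\bar\mu_T$, for every $T\ge T_*$.
2. If $P$ is lazy, $\mu_t$ for every $t\ge T_*^2$.
3. If $P$ is lazy, $\mu_t$ for all but at most $\frac{11s}\gamma\big(\log_2M+\frac{\log_2(32s)}\varepsilon\big)$ integers $t\ge0$.

In each case we may take $\nu=\pi_j(\cdot\mid B)$ for a set $B$ with $\pi_j(B)\ge1-\varepsilon$.

**Theorem 4.3 (Mixtures).** Under Assumptions 4.1, suppose that $\pi=\sum_iw_i\pi_i$. Let $\varepsilon\in(0,\frac12]$, and let
$$T_*=\frac{40\,s\,L(Ms/\varepsilon)}{\gamma\varepsilon},\qquad\text{or, under (ΣPI),}\qquad T_*=\frac{16\log M+32s\log(8s/\varepsilon)}{\gamma\varepsilon}.$$
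For every $T\ge T_*$ there is a probability vector $a$ with $d_{TV}(\bar\mu_T,\sum_ia_i\pi_i)\le\varepsilon$. If $P$ is lazy, the same holds for $\mu_t$ whenever $t\ge T_*^2$.

The statements about $\bar\mu_T$ also hold for a non-explosive Langevin diffusion $dX_t=\nabla\log\pi(X_t)\,dt+\sqrt2\,dW_t$, where $\pi$ has a positive $C^2$ density on $\mathbb R^d$. In that case $\bar\mu_T=\frac1T\int_0^T\mu_t\,dt$ and $\mathcal E(g)=\pi(|\nabla g|^2)$, and the inequalities are required for bounded $g\in H^1(\pi)$.

In the lower bounds, $\tau$ is a deterministic or random time that is independent of the walk.

**Theorem 4.4 (Lower bounds).** There are absolute constants $c,C>0$ and instances of Problem 1.2 as follows.

**(a)** Let $s\ge1$, $\Delta\ge s+13$ and $N\ge C$. There are an instance with $N(s+1)$ vertices and $\lambda=\frac12$, and a starting vertex, with the following property. If $\tau\le cs\Delta\log N$ and $X_\tau$ is $(p,\frac12)$-locally mixed, then $p\le CN^{-c}$.

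**(b)** Let $s\ge2$ be even, $\Delta\ge s+13$ and $\varepsilon\le c$. There is an instance with $O(s^3/\varepsilon)$ vertices and $\lambda=\frac12$ with the following property. If $\tau\le T$ and $X_\tau$ is $(p,\varepsilon)$-locally mixed from every starting vertex, then $p\le C(1+\varepsilon T/\Delta)/s^2$.

**(c)** Let $\varepsilon\le c$. There are an instance with $\Delta=14$, in which $s$, $\log|V|$ and $\lambda^{-1/2}$ are all $O(\log\frac1\varepsilon)$, and a starting vertex, with the following property. If $\tau\le c/\sqrt\varepsilon$ and $X_\tau$ is $(p,\varepsilon)$-locally mixed, then $p\le C\sqrt\varepsilon$. This also holds for the lazy simple random walk.

Suppose that $s$ is even and exceeds a suitable constant, $\Delta\ge s+13$ and $\varepsilon\le c$. Let $n$ exceed a suitable fixed power of $s/\varepsilon$, and consider instances with at most $n$ vertices and $\lambda=\frac12$. By (a) and (b), the worst-case horizon needed for $p=1/(16s)$ is
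$$\Theta\Big(\frac s\gamma\Big(\log n+\frac1\varepsilon\Big)\Big).$$
Part (b) also shows that a horizon of $O(s/(\gamma\varepsilon))$ cannot give more than $p=O(1/s)$.

## 5 Energy of truncated densities

For real $a<b$, let
$$\varphi_{a,b}(u)=\min\Big\{1,\max\Big\{0,\frac{u-a}{b-a}\Big\}\Big\}.$$

**Definition 5.1.** A probability density $h$ with respect to $\pi$ is **$\eta$-flat** if $\mathcal E(\varphi_{a,b}(h))\le\eta/(b-a)$ for all $a<b$.

Write $\varphi=\varphi_{a,b}$. It is nondecreasing and $1/(b-a)$-Lipschitz. Hence, for all real $x,y$,
$$\int_y^x(x-v)\varphi'(v)\,dv\ \ge\ (b-a)\int_y^x(\varphi(x)-\varphi(v))\varphi'(v)\,dv\ =\ \frac{b-a}2(\varphi(x)-\varphi(y))^2. \tag{2}$$

**Lemma 5.2.** If $\mu=h\pi$ with $h$ bounded, and $d_{TV}(\mu,\mu P)\le\eta$, then $h$ is $\eta$-flat.

*Proof.* Let $g=\varphi(h)$, and let $(X,Y)$ be a step of the stationary chain. Since $0\le g\le1$,
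$$\mathbb E\big[h(X)(g(X)-g(Y))\big]=\mu(g)-\mu P(g)\le\eta .$$
Put $\Psi(u)=\int_0^uv\varphi'(v)\,dv$. The variables $X$ and $Y$ have the same law, so $\mathbb E[\Psi(h(X))-\Psi(h(Y))]=0$. Subtracting this and using (2),
$$\eta\ \ge\ \mathbb E\int_{h(Y)}^{h(X)}(h(X)-v)\varphi'(v)\,dv\ \ge\ (b-a)\,\mathcal E(g).\qquad\square$$

Let $h_t$ and $\bar h_T$ be the densities of $\mu_t$ and $\bar\mu_T$. They are at most $M$, because $\mu_0\le M\pi$ and $\pi$ is stationary.

**Lemma 5.3.** The density $\bar h_T$ is $(1/T)$-flat, both for Markov kernels and for Langevin diffusion. If $P$ is lazy and $t\ge1$, then $h_t$ is $(1/\sqrt t)$-flat.

*Proof.* For kernels, the first claim follows from Lemma 5.2 and the identity in Section 2.1.

For lazy $P$ we have $\mu_t=\mathbb E[\mu_0Q^{B_t}]$, where $B_t\sim\mathrm{Bin}(t,\frac12)$. By unimodality of the binomial law,
$$d_{TV}(\mu_t,\mu_{t+1})\le d_{TV}(B_t,B_{t+1})\le d_{TV}(B_t,B_t+1)=\max_k\Pr(B_t=k)\le1/\sqrt t .$$
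Now apply Lemma 5.2.

For the diffusion, let $\mathcal L$ be the generator, which is self-adjoint on $L^2(\pi)$. The function $\bar h_T=\frac1T\int_0^Te^{t\mathcal L}h_0\,dt$ lies in its domain, and $-\mathcal L\bar h_T=(h_0-h_T)/T$. With $g=\varphi(\bar h_T)$, the chain rule in $H^1(\pi)$ gives
$$(b-a)\,\mathcal E(g)=\pi(\nabla g\cdot\nabla\bar h_T)=\frac{\mu_0(g)-\mu_T(g)}T\le\frac1T.\qquad\square$$

For lazy chains we can also bound the total energy over all times.

**Lemma 5.4.** If $P$ is lazy and $0\le a<b$, then $\sum_{t\ge0}\mathcal E(\varphi_{a,b}(h_t))\le2/(b-a)$.

*Proof.* Let $\Phi(u)=\int_0^u\varphi(v)\,dv$ and $g_t=\varphi(h_t)$. The left side of (2) equals $\Phi(x)-\Phi(y)-\varphi(y)(x-y)$. Substitute $x=h_t(X)$ and $y=h_{t+1}(Y)$, and take expectations. The linear term vanishes, because $h_{t+1}(Y)=\mathbb E[h_t(X)\mid Y]$. Thus
$$\pi(\Phi(h_t))-\pi(\Phi(h_{t+1}))\ \ge\ \frac{b-a}2\,\mathbb E\,(g_t(X)-g_{t+1}(Y))^2 .$$
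Let $(X',Y')$ be a stationary step of $Q=2P-I$. The last expectation equals
$$\tfrac12\mathbb E\Big[(g_t(Y')-g_{t+1}(Y'))^2+(g_t(X')-g_{t+1}(Y'))^2\Big]\ \ge\ \tfrac14\mathbb E\,(g_t(X')-g_t(Y'))^2=\mathcal E(g_t).$$
Sum over $t$, using $\Phi(h_t)\ge0$ and $\pi(\Phi(h_0))\le\pi(h_0)=1$. $\square$

## 6 Decomposition theorems for flat densities

Throughout this section Assumptions 4.1 hold, and $h\le M$ is an $\eta$-flat density. Let $m_i\in[0,M]$ be a median of $h$ under $\pi_i$.

Writing the variance as half the mean squared difference of two independent copies gives
$$\mathrm{Var}_{\pi_i}(g)\ge\pi_i(g=0)\,\pi_i(g=1). \tag{3}$$

### 6.1 Theorem for covers

**Lemma 6.1 (Tails around a median).** Fix $i$, and put $u_0=2\eta/(\gamma w_i)$. For $u>0$, let $q$ be either $\pi_i(h\ge m_i+u)$ or $\pi_i(h\le m_i-u)$. Then $q\le u_0/u$. Under (LSI), for $u\ge u_0$ we also have
$$q\le\frac{3u_0}{2u\,(1+\log(u/u_0))}.$$

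*Proof.* For the upper tail take $g=\varphi_{m_i,m_i+u}(h)$. For the lower tail take $g=1-\varphi_{m_i-u,m_i}(h)$. In both cases
$$\pi_i(g=0)\ge\tfrac12,\qquad\pi_i(g=1)=q,\qquad\mathcal E(g)\le\eta/u .$$
By (PI) and (3), $\gamma w_iq/2\le\eta/u$. This is the first claim.

For the second, assume $q>0$. Recall that $\mathrm{Ent}_{\pi_i}(g^2)\ge\pi_i(g^2\psi)$ whenever $\pi_i(e^\psi)\le1$. Take $\psi=\log(1+\frac1{2q})$ on $\{g=1\}$, $\psi=-\infty$ on $\{g=0\}$, and $\psi=0$ elsewhere. Then $\pi_i(e^\psi)=\pi_i(g>0)+\frac12\le1$. So (LSI) gives
$$q\log\Big(1+\frac1{2q}\Big)\le\frac{u_0}{2u}.$$
With $x=u/u_0\ge1$, the first claim says $1/q\ge x$. Finally, $\log(1+x/2)\ge(1+\log x)/3$ for $x\ge1$, as one sees by comparing the values at $1$ and the derivatives. $\square$

**Theorem 6.2.** Let $\delta\in(0,1)$. If $\eta\le\dfrac{\gamma\delta}{40\,s\,L(Ms/\delta)}$, then $\sum_iw_i\pi_i(|h-m_i|)\le\delta$.

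*Proof.* Integrate the two tails over $u\in(0,M]$, bounding each by $1$ for $u\le u_0$. Lemma 6.1 gives
$$\pi_i(|h-m_i|)\le2u_0\big(1+\log_+(M/u_0)\big).$$
Under (LSI) it gives the bound $2u_0+3u_0\log(1+\log_+(M/u_0))$. Since $w_i\le1$, in both cases
$$w_i\pi_i(|h-m_i|)\le\frac{6\eta}\gamma\,L(M\gamma/\eta). \tag{4}$$

Flatness is preserved when $\eta$ increases, so we may assume equality in the hypothesis. Put $x=Ms/\delta\ge1$. Then $M\gamma/\eta=40xL(x)\le40x^2$, and $L(40x^2)\le6L(x)$. Summing (4) over $i$ gives at most $36\delta/40$. $\square$

### 6.2 Theorem for mixtures

Under (ΣPI), one truncation controls all components together. The term $\log M$ is then paid only once.

**Theorem 6.3.** Suppose that $\pi=\sum_iw_i\pi_i$ and (ΣPI) holds. Let $\varepsilon\in(0,\frac12]$. If
$$\eta\le\frac{\gamma\varepsilon}{16\log M+32s\log(8s/\varepsilon)},$$
then $\sum_iw_i\pi_i(|h-m_i|)\le\varepsilon$.

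*Proof.* The sum equals $\int_0^MF(v)\,dv$, where
$$F(v)=\sum_{i:\,m_i<v}w_i\pi_i(h\ge v)+\sum_{i:\,m_i>v}w_i\pi_i(h\le v).$$
We bound $F$ in two ways. If $m_i>v$, then $\pi_i(h\le v)\le\frac12\le\pi_i(h\ge v)$. Hence, by Markov's inequality,
$$F(v)\le\pi(h\ge v)\le\min\{1,1/v\}. \tag{5}$$

Next let $d=d(v)=\min_i|v-m_i|$, and suppose $d>0$. If $m_i<v$, the function $g=\varphi_{v-d,v}(h)$ vanishes with $\pi_i$-probability at least $\frac12$. By (3), (ΣPI) and flatness, the first sum in $F(v)$ is at most $2\eta/(\gamma d)$. The function $1-\varphi_{v,v+d}(h)$ gives the same bound for the second sum. Hence
$$F(v)\le\frac{4\eta}{\gamma\,d(v)}. \tag{6}$$

Let $\delta=\varepsilon/(8s)$ and $J=[0,\delta]\cup\bigcup_i[(1-\delta)m_i,(1+\delta)m_i]$. By (5),
$$\int_JF(v)\,dv\le\delta+s\log\frac{1+\delta}{1-\delta}\le4s\delta=\frac\varepsilon2 .$$

If $|v-m_i|\le v/2$, then $|v-m_i|\le m_i$. So for $v\in[0,M]\setminus J$,
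$$\frac1{d(v)}\le\frac2v+\sum_i\frac{\mathbf 1\{\delta m_i\le|v-m_i|\le m_i\}}{|v-m_i|}.$$
The integral of the right side over $[\delta,M]$ is at most
$$2\log(M/\delta)+2s\log(1/\delta)\le2\log M+4s\log(1/\delta).$$
By (6) and the hypothesis on $\eta$, the integral of $F$ over $[0,M]\setminus J$ is at most $\varepsilon/2$. $\square$

## 7 Proof of main theorems

*Proof of Theorem 4.2, parts 1 and 2.* Let $\mu=h\pi$ be the measure in question. By Lemma 5.3, $h$ is $\eta$-flat with $\eta=1/T_*$. Theorem 6.2 applies with $\delta=\frac12$. Together with (1), it gives
$$1=\pi(h)\le\sum_iw_i\pi_i(h)\le\sum_iw_im_i+\tfrac12 .$$
Choose $j$ with $w_jm_j\ge1/(2s)$, and let $B=\{h>m_j/2\}$. Lemma 6.1 with $u=m_j/2$ gives
$$\pi_j(B^c)\le\frac{4\eta}{\gamma w_jm_j}\le\frac{8s\eta}\gamma\le\varepsilon .$$
Thus $\nu=\pi_j(\cdot\mid B)$ is within $\varepsilon$ of $\pi_j$. Finally,
$$\mu\ \ge\ h\,w_j\pi_j\ \ge\ \frac{w_jm_j}2\,\pi_j(B)\,\nu\ \ge\ \frac\nu{8s}.\qquad\square$$

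*Proof of Theorem 4.2, part 3.* Put $u_i=1/(8sw_i)$. Call $t$ *bad* if $\pi_i(h_t\le u_i)>\varepsilon$ for every $i$.

If $t$ is not bad, then for some $i$ the set $B=\{h_t>u_i\}$ has $\pi_i(B)\ge1-\varepsilon\ge\frac12$. It follows that $\mu_t\ge\pi_i(\cdot\mid B)/(16s)$. So it suffices to count bad times.

For $k\ge0$ let $a_{ik}=2^ku_i$ and $q_{ikt}=\pi_i(h_t\ge2a_{ik})$. Integrating the tail of $h_t$ gives $\pi_i(h_t)\le2u_i+\sum_k2a_{ik}q_{ikt}$. Since $\sum_i2w_iu_i=\frac14$, condition (1) implies that for every $t$,
$$\frac34\le\sum_i\sum_{k\ge0}2a_{ik}w_iq_{ikt}. \tag{7}$$

Let $\kappa_k=\varepsilon$ if $2^k<16s$, and $\kappa_k=\frac12$ otherwise. At a bad time, $\pi_i(h_t\le a_{ik})\ge\kappa_k$. In the first case this follows from the definition of a bad time. In the second it follows from Markov's inequality, because $a_{ik}\ge2/w_i$ and $\pi_i(h_t)\le1/w_i$.

Apply (3), (PI) and Lemma 5.4 to $\varphi_{a_{ik},2a_{ik}}(h_t)$. This gives
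$$\sum_{t\text{ bad}}2a_{ik}w_iq_{ikt}\le\frac{2a_{ik}}{\gamma\kappa_k}\cdot\frac2{a_{ik}}=\frac4{\gamma\kappa_k}.$$

Since $h_t\le M$, we have $q_{ikt}=0$ unless $2^k\le4sM$. At most $\log_2(32s)$ values of $k$ satisfy $2^k<16s$, and at most $\log_2M$ satisfy $16s\le2^k\le4sM$. Summing (7) over bad times,
$$\frac34\,\#\{t\text{ bad}\}\le\frac{4s}\gamma\Big(\frac{\log_2(32s)}\varepsilon+2\log_2M\Big).\qquad\square$$

*Proof of Theorem 4.3.* Let $\mu=h\pi=\sum_iw_ih\pi_i$ be the measure in question. By Lemma 5.3, $h$ is $(1/T_*)$-flat. Theorem 6.2 or 6.3 then gives $\sum_iw_i\pi_i(|h-m_i|)\le\varepsilon$.

So the measure $\tilde\nu=\sum_iw_im_i\pi_i$ satisfies $\|\mu-\tilde\nu\|_1\le\varepsilon$. In particular its total mass is within $\varepsilon$ of $1$, and normalizing it changes it by at most $\varepsilon$ in $L^1$. The resulting mixture is within $2\varepsilon$ of $\mu$ in $L^1$, hence within $\varepsilon$ in total variation. $\square$

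*Proof of Theorem 1.3.* Passing to a minimal subcover, we may assume $s\le|V|$. The walk is lazy, and the uniform law $\pi$ is stationary. Take $w_i=|A_i|/|V|$ and $M=|V|$. Then (1) holds. Moreover,
$$\mathcal E(g)=\frac1{2\Delta|V|}\sum_{\{x,y\}\in E}(g(x)-g(y))^2\ \ge\ \frac\lambda{2\Delta}\,w_i\mathrm{Var}_{\pi_i}(g),$$
which is (PI). Apply Theorem 4.2. $\square$

**Remark 7.1 (The formulation of [ANPS25]).** If $G[A_i]$ has edge expansion or conductance at least $\theta$, Cheeger's inequality gives $\lambda\ge\theta^2/(2\Delta)$ [Moh89].

Now consider the lazy simple random walk on a graph without isolated vertices. Take $\pi(x)=\deg(x)/(2|E|)$, $w_i=\pi(A_i)$, $\pi_i=\pi(\cdot\mid A_i)$ and $M=|V|^2$. Here
$$\mathcal E(g)=\frac1{4|E|}\sum_{\{x,y\}\in E}(g(x)-g(y))^2,$$
so (PI) again holds with $\gamma=\lambda/(2\Delta)$. Apply Theorem 4.2 with accuracy $\varepsilon/\Delta$. The resulting set $B\subseteq A_j$ has $|B|\ge(1-\varepsilon)|A_j|$, and the uniform law on $B$ is at most $\Delta\,\pi_j(\cdot\mid B)$.

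We obtain a sample that is $\varepsilon$-close to uniform on $A_j$, with probability $1/(16s\Delta)$. This holds at every time beyond a fixed polynomial in $s,\Delta,1/\theta,\log|V|$ and $1/\varepsilon$.

## 8 Conclusion

A Markov chain on $s$ well-connected pieces mixes locally in time linear in $s$, regardless of how the pieces overlap. For a random stopping time, the upper and lower bounds match up to constants in the range described after Theorem 4.4.

Two quantitative questions remain for deterministic times. We do not know whether the factor $\log s$ in Theorem 4.2(3) is necessary. We also do not know the best bound on the *last* time at which local mixing can fail, for which we prove only $T_*^2$.

## Appendix A. Examples

**DNF formulas.** Let $V=f^{-1}(1)$ for an $s$-term DNF $f$ on $n\ge2$ variables, and let $A_i$ be the subcube of the $i$th term. Use the induced hypercube graph with $\Delta=n$. One step of the walk costs at most one membership query.

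The log-Sobolev inequality on the cube [Gro75] states that
$$\mathrm{Ent}_{\pi_i}(g^2)\le\frac1{|A_i|}\sum_{\{x,y\}\in E(G[A_i])}(g(x)-g(y))^2 .$$
So (LSI) holds with $\gamma=1/(2n)$. We may assume $M,s\le2^n$. Theorem 4.2 then gives $T_*=O(sn(\log n+1/\varepsilon))$.

**Samplers on mixtures.** The Dirichlet forms of Langevin diffusion, of Glauber dynamics on $n$ coordinates, and of Metropolis with a symmetric proposal density $r$ are, respectively,
$$\int|\nabla g|^2d\pi,\qquad\frac1n\sum_{v=1}^n\inf_{c(\cdot)}\int(g(x)-c(x_{-v}))^2d\pi,$$
$$\frac12\iint(g(x)-g(y))^2\,r(x,y)\min\{\pi(x),\pi(y)\}\,dx\,dy .$$
Each is concave in $\pi$, so $\mathcal E\ge\sum_iw_i\mathcal E_i$. Spectral gaps for the components therefore give (ΣPI), and log-Sobolev inequalities give (LSI). Thus Theorem 1.4 follows from Theorem 4.3.

**Log-concave components of different shapes.** Let $\pi_i\propto e^{-f_i}$ on $\mathbb R^d$, where $f_i$ is $C^2$ and $\alpha I\preceq\nabla^2f_i\preceq\beta I$. Suppose that the minimizer $x_i$ of each $f_i$ has norm at most $D$. Take $\mu_0=N(0,I/(2\beta))$.

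Compare $f_i$ with quadratics centered at $x_i$, and use $|x-x_i|^2/2\le|x|^2+D^2$. This gives $\mu_0\le e^K\pi_i$ for every $i$, where
$$K=\tfrac d2\log(2\beta/\alpha)+\beta D^2 .$$
Hence $M=e^K$ is valid for all mixture weights.

The Bakry–Émery theorem [BGL14] gives $\mathrm{Ent}_{\pi_i}(g^2)\le\frac2\alpha\pi_i(|\nabla g|^2)$. So the time-averaged law of Langevin diffusion is $\varepsilon$-close to a mixture of the $\pi_i$ by time
$$O\Big(\frac s{\alpha\varepsilon}\log\big(2+K+\log(s/\varepsilon)\big)\Big).$$

There is also a discrete algorithm that only evaluates the unnormalized density. On each $\pi_i$, random-walk Metropolis with $N(0,I/(\beta d))$ increments has spectral gap $\Omega(\alpha/(\beta d))$ [ALPW24, Theorem 1]. It therefore achieves the same guarantee with $O\big(\frac{\beta d}{\alpha\varepsilon}(K+s\log(s/\varepsilon))\big)$ evaluations.

**Statistics of a single run.** In Theorem 4.3, suppose that the state space is finite and $\pi$ has full support. Take $M=1/\min_x\pi(x)$ and $T\ge T_*$. Fix $m$ test functions with values in $[0,1]$. Run the chain for $N\ge\log(2m/\delta)/(2\varepsilon^2)$ consecutive blocks of length $T$.

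Given the past, the expected occupation measure of each block is within $\varepsilon$ of a mixture of the $\pi_i$. Let $\nu$ be the average of these mixtures. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, all $m$ empirical averages are within $2\varepsilon$ of their means under $\nu$. So the statistics of one unmixed run match those of a reweighting of the true components.

## Appendix B. Lower bounds

### B.1 The construction

For every sufficiently large $N$ there is a $12$-regular graph on $N$ vertices with Laplacian gap at least $4$. This follows from [Fri08], since $12-2\sqrt{11}>4$. We call such a graph an *expander*.

Given integers $N,k,r,\ell,R$, build a graph as follows.

- The *core* is an expander on $N$ vertices. Attach $k$ numbered leaves to each core vertex. Let $S$ be the set of core vertices and leaves.
- Attach a path $z_1,\dots,z_r$ to one core vertex $z_0$.
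- Join each $z_j$, $j\ge1$, by single edges to $\ell$ *sinks* of its own. The sinks are disjoint copies of an expander on $R$ vertices, all attached at the same marked vertex.

For $i\le k$, let $A_i$ consist of the core, the $i$th leaves and the path. These sets and the sinks form a cover of size $s=k+r\ell$. Write $\rho=1/(2\Delta)$.

**Lemma B.1.** Every piece has Laplacian gap at least $1/(2\max\{1,r^2\})$.

*Proof.* Only the $A_i$ need checking. Let $c$ be the mean of $g$ on the core. Let $E_0,E_1,E_2$ be the sums of squared differences over the core, leaf and path edges of $G[A_i]$.

The sum of $(g-c)^2$ over the core is at most $E_0/4$. Over the leaves it is at most $2E_1+E_0/2$. By Cauchy–Schwarz, over the path it is at most $r(2rE_2+E_0/2)$. The total is at most $2\max\{1,r^2\}(E_0+E_1+E_2)$. $\square$

**Lemma B.2.** Suppose that $r\ge1$, $\mu_0$ is supported on $S$, and $R\ge4\rho T$. Put $H(x)=\max_{t\le T}\mu_t(x)$. Then
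$$H(z_r)\le(1+\ell/2)^{-r}H(z_0).$$
If $\mu_0$ is uniform on $S$, then $H(z_0)\le1/|S|$, and the walk leaves $S$ by time $T$ with probability at most $\rho T/|S|$.

*Proof.* Let $y$ be a neighbor of $z_j$ in a sink $Y$. Let $P_Y$ be the walk on $Y$ alone, with edge probability $\rho$. It dominates the restriction of $P$ to $Y$ entrywise. Its spectral decomposition gives $P_Y^n(y,y)\le1/R+(1-4\rho)^n$. Decomposing at the last entrance to $Y$,
$$H(y)\le\rho H(z_j)\sum_{n<T}P_Y^n(y,y)\le H(z_j)\Big(\frac{\rho T}R+\frac14\Big)\le\frac{H(z_j)}2 .$$

Since $\mu_0(z_j)=0$, taking maxima in the one-step recursion for $\mu_t(z_j)$ gives
$$\deg(z_j)H(z_j)\le\sum_{x\sim z_j}H(x).$$
For $j=r$ this implies $(1+\ell/2)H(z_r)\le H(z_{r-1})$. For $j<r$ it implies $(1+\ell/2)H(z_j)\le H(z_{j-1})$, provided that $H(z_{j+1})\le H(z_j)$. Backward induction proves the first claim.

If $\mu_0$ is uniform on $S$, then $\mu_t\le1/|S|$ everywhere, because $P$ is doubly stochastic. The only edge leaving $S$ is $\{z_0,z_1\}$. A union bound over time gives the last claim. $\square$

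### B.2 Proof of Theorem 4.4

**Part (a).** Take $k=s$ and $r=0$, and start at a leaf. Let $J_t$ count the core edges crossed by time $t$. Put $\psi=1$ on the core and $\psi=s/(s+12)$ on the leaves.

One step multiplies the conditional expectation of $2^{J_t}\psi(X_t)$ by $1+12\rho/s$ at a leaf. At a core vertex the factor is
$$1+12\rho-\frac{12s\rho}{s+12}=1+\frac{144\rho}{s+12}.$$
Since $\psi$ is smallest at the starting vertex, $\mathbb E\,2^{J_T}\le e^{144\rho T/s}$.

Let $m=\lfloor\log_{12}(N/4)\rfloor$. At most $12^m\le N/4$ core vertices are at distance less than $m$ from the neighbor of the starting leaf. So at least three quarters of each $A_i$ can be reached only after crossing $m$ core edges. Any $\nu$ within $\frac12$ of $\pi_i$ gives those vertices mass at least $\frac14$. Therefore, for $\tau\le T$,
$$p\le4\Pr(J_T\ge m)\le4\cdot2^{-m}e^{144\rho T/s}.$$
This is at most $4\cdot2^{-m/2}$ when $T\le s\Delta m(\log2)/144$, which proves (a).

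**Preparation for (b) and (c).** Let $N=\lfloor1/(6\varepsilon)\rfloor$, and suppose $1\le r\le N$. Then $|A_i|\le3N$. A law within $\varepsilon$ of uniform on $A_i$ gives $z_r$ mass at least $1/(6N)$. A law within $\varepsilon$ of uniform on a sink gives that sink mass at least $\frac12$. Hence every $(p,\varepsilon)$-locally mixed $\mu$ satisfies
$$p\le\max\Big\{6N\mu(z_r),\ 2\max_{Y\text{ a sink}}\mu(Y)\Big\}. \tag{8}$$
For $v\in S$, let $e(v)$ be the probability that the walk from $v$ leaves $S$ by time $T$.

**Part (b).** Take $k=\ell=s/2$, $r=1$ and $R=4k^2N$. We may assume $\rho T\le k^2N$, since otherwise the claimed bound exceeds $1$ for a suitable $C$.

Let $\mu^v$ be the law of $X_\tau$ started from $v$. By Lemma B.2, the averages of $\mu^v(z_1)$ and $e(v)$ over $v\in S$ are at most $2/(k^2N)$ and $\rho T/(kN)$. By Markov's inequality, some $v$ has both quantities at most three times these bounds.

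The $k$ sinks are symmetric, so each has $\mu^v$-mass at most $e(v)/k$. Now (8) gives
$$p\le\max\Big\{\frac{36}{k^2},\ \frac{6\rho T}{k^2N}\Big\}\le\frac C{s^2}\Big(1+\frac{\varepsilon T}\Delta\Big).$$

**Part (c).** Take $k=1$, $\ell=2$, $r=\lceil2\log_2N\rceil$, $R=N$, $\Delta=14$ and $T=\lfloor\sqrt N\rfloor$. The stated bounds on $s$, $|V|$ and $\lambda$ follow from the construction and Lemma B.1.

By Lemma B.2, some $v\in S$ has $e(v)\le N^{-1/2}$. By the same lemma, the walk from $v$ visits $z_r$ by time $T$ with probability at most $T2^{-r}\le N^{-3/2}$. So (8) gives $p\le6N^{-1/2}$ for every $\tau\le T$.

The lazy simple random walk has the same law for its sequence of jumps as our walk, and it makes at most $t$ jumps in $t$ steps. Given that sequence, our walk waits at most $28$ steps per jump in expectation. It therefore completes $t$ jumps by time $56t$ with conditional probability at least $\frac12$. So, up to time $T/56$, both hitting probabilities for the lazy simple random walk are at most twice the bounds above. This gives $p\le12N^{-1/2}$. $\square$

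**Remark B.3 (The rate for mixtures).** The factor $1/(\gamma\varepsilon)$ in Theorem 4.3 is necessary under (ΣPI), even for bounded $s$ and $M$.

Take $k=r=1$, $\ell=30$ and $R=N$, and start from the uniform law on $S$. The $31$ pieces are disjoint, so $\pi$ is a mixture and (ΣPI) holds with $\gamma=\rho/2$. Also $M\le17$.

For $T\le N/(4\rho)$, Lemma B.2 gives $\bar\mu_T(S)\ge\frac78$ and $\bar\mu_T(z_1)\le1/(32N)$. Any mixture within $\frac18$ of $\bar\mu_T$ gives $A_1$ weight at least $\frac34$, and hence gives $z_1$ mass at least $1/(4N)$. So $\bar\mu_T$ is at distance at least $1/(5N)$ from every mixture of the components.
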